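# The Matrix-Vector Complexity of Learning a Latent Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many matrix-vector products with a data matrix $A$ are needed to find $k$ sets of columns whose averages approximate the vertices of a latent simplex. The algorithm of Bhattacharyya and Kannan uses $\widetilde O(k)$ products. Bakshi, Bhattacharyya, Kannan, Woodruff and Zhou remove the factor $k$ from the running time under an extra assumption on the singular values of $A$, and give conditional evidence that such an assumption is needed. We prove this unconditionally in the matrix-vector model. Without the assumption, $\Omega(k)$ adaptive products are necessary, even when the separation $\alpha$ of the vertices is a constant. When the spectral tail has stable rank at most $k^{18}$, $O(\alpha^{-2}\log k)$ non-adaptive products suffice. For $k\ge\mathrm{poly}(1/\alpha)$, no adaptive algorithm improves on this by more than a constant factor.

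Both lower bounds use one construction: a random matrix of rank $Q$ whose contribution to the answers cannot be cancelled with $o(Q)$ products. An explicit volume-preserving change of variables shows that it hides weaker signals from every adaptive algorithm.

## 1 Introduction

We study the cost of recovering a simplex from heavily perturbed points in its convex hull. Bhattacharyya and Kannan [BK20] introduced this problem as a common generalization of clustering, topic models and mixed membership block models. Their algorithm multiplies the data matrix by $\widetilde O(k)$ adaptively chosen vectors.

Bakshi et al. [BBKWZ21] obtain input-sparsity time under a fourth assumption. They argue that the assumption is necessary, by relating the problem to an open question about spectral low-rank approximation. They also suggest that algorithms built from matrix-vector products cannot avoid the factor $k$. They prove no unconditional lower bound for either claim. We start with their model.

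**Definition 1.1 (Latent Simplex Model).** The columns $M_1,\dots,M_k$ of $M\in\mathbb R^{d\times k}$ are the vertices, and the columns of $P\in\mathbb R^{d\times n}$ lie in their convex hull. The input $A$ satisfies $\|A-P\|_2\le\sigma\sqrt n$. Given $\delta\in(0,1)$, put $\eta=\sigma/\sqrt\delta$.

1. **Well-Separateness.** Each $M_\ell$ is at distance at least $\alpha\max_i\|M_i\|$ from the span of the other vertices.
2. **Proximate Latent Points.** Each $M_\ell$ has at least $\delta n$ columns of $P$ within distance $4\eta$.
3. **Spectrally Bounded Perturbation.** $\eta\le\alpha^2\min_\ell\|M_\ell\|/(ck^9)$ for a sufficiently large constant $c$.
4. **Significant Singular Values.** The *gap condition* $\sigma_k(A)>\phi\,\sigma_{k+1}(A)$ and the *tail condition* $\|A-A_k\|_F^2\le\phi\|A-A_k\|_2^2$ hold, where $A_k$ is the best rank-$k$ approximation to $A$.

The definition in [BBKWZ21] prints the radius in (2) as $4\sigma/\delta$, while its proofs use $4\sigma/\sqrt\delta$. Our hard instances satisfy both versions.

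The algorithms of [BK20, BBKWZ21] select sets $R_1,\dots,R_k\subseteq[n]$ and report the column averages $A_{R_\ell}$. Averaging disjoint sets takes one pass over $A$, so the cost lies in finding the sets.

**Definition 1.2 (Locating a Simplex).** An algorithm knows the parameters of the model and adaptively requests exact products $Ax$ or $A^Ty$. All other computation is free. It *locates* the simplex if it outputs nonempty sets $R_1,\dots,R_k$ such that, after reordering,
$$\|A_{R_\ell}-M_\ell\|\le\tfrac{\alpha}{4}\max_i\|M_i\|\qquad\text{for all }\ell.$$

By (3), this asks for less than the error $300k^4\eta/\alpha$ of [BBKWZ21]. Our main result shows that [BK20] uses the optimal number of products, up to logarithmic factors.

**Theorem 1.3 (Heavy Tails Force $\Omega(k)$ Products).** *For every sufficiently large $k$ there are $n,d\le k^{O(1)}$ and $\sigma,\delta$ with the following property. Any algorithm that locates the simplex with probability at least $1/2$, on every instance satisfying (1)–(3) with $\alpha=1/3$, makes $\Omega(k)$ products.*

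This does not follow from counting dimensions. The tail condition alone lowers the complexity exponentially.

**Theorem 1.4 (Light Tails Need Few Products).** *Suppose $k\ge2$, (1)–(3) hold, and the tail condition holds with $\phi\le k^{18}$. Then $O(\alpha^{-2}\log k)$ non-adaptive products suffice to locate the simplex with probability $9/10$. The output sets are disjoint, and the error is $O(\eta/\alpha+\eta\sqrt{\phi+k})$.*

Our second lower bound shows that this is the limit, even with adaptivity and the full fourth assumption.

**Theorem 1.5 (Optimality for Light Tails).** *There is a constant $C$ such that the following holds for $\alpha\le1/100$, $k\ge\alpha^{-C}$ and $k\le\phi\le k^{48}$. Any algorithm that locates the simplex with probability at least $1/2$, on every instance satisfying (1)–(4) with $\delta\ge1/(2k)$, makes $\Omega(\alpha^{-2}\log k)$ products.*

These results count products only. The lower bounds do not constrain algorithms that read individual entries of $A$, and the algorithm of Theorem 1.4 ends with an exhaustive search. The instance in Theorem 1.3 has $\delta=k^{-O(1)}$, with an exponent that we have not optimized.

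## 2 Connection to Known Bounds

### 2.1 Latent Polytopes

The closest earlier result is Theorem 6.1 of [BBKWZ21], which derives a low-rank approximation from a learned simplex on a particular block model. It is a reduction, and gives no unconditional bound. Bhattacharyya, Kannan and Kumar [BKK23] prove a lower bound for deterministic algorithms that see a polytope through an inaccurate optimization oracle. Our algorithms are randomized and receive exact answers.

Theorem 1.4 combines the subset smoothing of [BK20] with the fact that random projections preserve margins [AV99]. Random projections were used earlier to find the vertices of topic models [DRIS13].

### 2.2 Matrix-Vector Lower Bounds

Adaptive lower bounds are known for PCA [SER18], rank [SWYZ19], regression [BHSW20] and low-rank approximation [BN23, ZWZ+26]. Kacham and Woodruff [KW23] treat general linear measurements. These bounds concern subspaces, spectra or ill-conditioned systems. A well-separated simplex can be located without learning its span, as Theorem 1.4 shows, so they do not apply directly.

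We borrow two tools. The first is the Wishart recursion of [BHSW20], which gives Lemma 5.1. Square and rectangular ensembles are also compared in [ZWZ+26]. The second is soft covering [Wyn75], which Lemma 5.5 applies to a layered codebook of the kind used in sparse regression codes [VST14]. To our knowledge, the shield of Definition 3.1, Lemmas 5.2 and 5.3, and the two lower bounds are new.

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $X^+$ for the pseudoinverse, and TV for total variation distance. A *Gaussian matrix* has independent $N(0,1)$ entries. A *GOE matrix* is symmetric with density proportional to $\exp(-\|Z\|_F^2/4)$. We use three standard facts.

- **(F1)** The singular values of an $a\times b$ Gaussian matrix, $a\ge b$, lie in $\sqrt a\pm(\sqrt b+t)$ with probability at least $1-2e^{-t^2/2}$. A $Q\times Q$ GOE matrix has norm at most $3\sqrt Q$ with probability $1-o(1)$ [DS01]. A $Q\times Q$ Gaussian matrix has least singular value below $t/\sqrt Q$ with probability $O(t)$ [Ede88].
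- **(F2)** The laws of $q$ samples from $N(0,K)$ and from $N(0,K')$ are within TV distance $O(\sqrt q\,\|K^{-1}\|\,\|K-K'\|_F)$. This follows from Pinsker's inequality.
- **(F3)** If $G$ is Gaussian with $r$ rows, then $\mathbb E\|GE\|\le\sqrt r\|E\|+\|E\|_F$ for every fixed $E$ [HMT11, Proposition 10.1].

**Definition 3.1 (Shield).** Let $9Q\le N\le e^{Q/4}$. Draw independently Gaussian matrices $\Lambda,G\in\mathbb R^{Q\times Q}$ and $\Gamma\in\mathbb R^{Q\times N}$, and a $Q\times Q$ GOE matrix $Z$. Put
$$W=G^TG,\qquad B=\Lambda W\Gamma .$$
The *shield* is $\omega=(\Lambda,W,\Gamma,Z)$. It is *regular* if:

- $\|Z\|,\|\Lambda\|\le3\sqrt Q$, $\|W\|\le9Q$ and $\sigma_{\min}(\Lambda W)\ge Q^{-3}$;
- $\Gamma$ has condition number at most $3$, and its columns have norm at most $2\sqrt Q$.

By (F1) and concentration of Gaussian norms, a shield is regular with probability $1-o(1)$ as $Q\to\infty$. The columns of $B$ then have norm at most $54Q^2$.

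**Definition 3.2 (Probing Algorithm).** Fix a positive semidefinite $L\in\mathbb R^{N\times N}$. In step $t$, a probing algorithm uses its earlier observations to choose $x_t\in\mathbb R^N$, $u_t\in\mathbb R^Q$ and a measurable vector-valued function $\Phi_t$. It observes
$$\Phi_t\big(Bx_t,\ B^TBx_t,\ (B^TZB+L)x_t,\ B^Tu_t\big)+\zeta_t,$$
where $\zeta_t$ is a fresh standard Gaussian vector. The four arguments of $\Phi_t$ are the *exact answers*, and the sequence of observations is the *transcript*. We write $\Pr_L$ for probabilities in this experiment, $\mathcal X$ for the span of all $x_t$, and $\mathcal U$ for the span of all $u_t$ and $Bx_t$.

## 4 Technical Overview

**Our Techniques.** We first describe the algorithm, since the lower bounds must defeat it. Each vertex is separated from the others with margin $\alpha$. It therefore remains a vertex after a random projection to $O(\alpha^{-2}\log k)$ dimensions, and the tail condition keeps the projected noise small.

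> **Algorithm 1: Locating a Simplex from a Sketch**
>
> **Input:** Product access to $A$, and parameters $k,\alpha,\delta$.
>
> 1. Let $r=\lceil C'\alpha^{-2}\log k\rceil$ for a large constant $C'$. Draw $\Pi\in\mathbb R^{r\times d}$ with independent $N(0,1/r)$ entries, and compute $\Pi A$.
> 2. Among disjoint sets $R_1,\dots,R_k$ of size $\lceil\delta n\rceil$, minimize
> $$\max_{|R|=\lceil\delta n\rceil}\operatorname{dist}\big(\Pi A_R,\ \operatorname{conv}\{\Pi A_{R_1},\dots,\Pi A_{R_k}\}\big).$$
>
> **Output:** The minimizing sets.

For Theorem 1.3 we give one vertex a small random set of columns, and add noise with a heavy tail so that a sketch misses them. Power iteration would filter out this noise in a few steps. To prevent that, we use the slack in assumption (2) to displace the latent points by a small multiple of $B$. Each displacement is tiny, but together they outweigh the hidden vertex. Power iteration now amplifies $B$, and the algorithm has to cancel it.

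We show that cancellation takes $\Omega(Q)$ products. If $W$ were singular, one row of $\Gamma$ and one row of $Z$ would be invisible, so nothing could cancel them. Since $o(Q)$ products cannot detect whether $W$ is singular, cancellation also fails when it is not. We then absorb the signal $L$ into a small change of the shield that preserves every answer.

For Theorem 1.5 we use the shield to hide the Euclidean geometry of an entire instance. An adaptive algorithm then learns little more than a Gaussian sketch. In such a sketch, a vertex of length about $\alpha$ looks like a random convex combination of other vertices.

## 5 Full Analysis

### 5.1 The Shield

**Lemma 5.1 (Wishart Rank Is Hidden).** *Let $W=G^TG$ with $G$ a $\nu\times Q$ Gaussian matrix. If an algorithm makes $p\le Q/2$ adaptive products with $W$, its output laws for $\nu=Q$ and $\nu=Q-1$ are within TV distance $O(\sqrt{p/Q})$.*

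*Proof.* Assume the queries are orthonormal, and rotate so that the first is $e_1$. Splitting off the first column of $G$ gives
$$W=\begin{pmatrix}a&\sqrt a\,\xi^T\\ \sqrt a\,\xi&\xi\xi^T+W'\end{pmatrix}.$$
Here $a\sim\chi^2_\nu$, the vector $\xi$ is standard Gaussian, $W'$ is Wishart with parameters $(\nu-1,Q-1)$, and the three are independent. The first answer reveals $(a,\xi)$, and later queries amount to queries to $W'$.

By induction, the output is a function, not depending on $\nu$, of independent Gaussians, the algorithm's coins, and independent variables $\chi^2_\nu,\dots,\chi^2_{\nu-p+1}$. Since $\mathrm{KL}(\chi_j^2\,\|\,\chi^2_{j-1})=O(1/j)$, Pinsker's inequality completes the proof. ∎

**Lemma 5.2 (No Cancellation).** *There is a constant $c_0\in(0,1)$ such that the following holds for large $Q$, every $L$, and every probing algorithm with at most $c_0Q$ steps. With probability at least $0.95$, the shield is regular and*
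$$\|ZBx+u\|\ge Q^{-8}\qquad\text{for all unit }x\in\mathcal X\text{ and all }u\in\mathcal U.\tag{5.1}$$

*Proof.* Let $(x^*,u^*)$ minimize $\|B^T(ZBx+u)\|$ over unit $x\in\mathcal X$ and $u\in\mathcal U$. This pair can be computed from the queries and the exact answers, with a fixed rule for ties. Let $\mathcal T$ be the event that $\mathcal X=\{0\}$, or that
$$\|\Gamma x^*\|\ge\tfrac1{100}\quad\text{and}\quad\|ZBx^*+u^*\|\ge\tfrac1{100}\|Bx^*\|.$$

First suppose that $G$ has only $Q-1$ rows. Choose unit vectors $w,w'$ with $Ww=0$ and $w'^T\Lambda W=0$. The exact answers depend on $\Gamma$ only through $(I-ww^T)\Gamma$, and on $Z$ only through its compression to $w'^\perp$. Condition on these two matrices, on $\Lambda,W$, and on all coins and observation noise. This fixes $x^*$, $u^*$ and $Bx^*\in w'^\perp$, and leaves
$$w^T\Gamma x^*\sim N(0,1),\qquad w'^T(ZBx^*+u^*)\sim N\big(w'^Tu^*,\|Bx^*\|^2\big).$$
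Hence $\mathcal T$ has probability at least $0.98$.

A simulator that draws $\Lambda,\Gamma,Z$ itself can run the algorithm and test $\mathcal T$ with four products with $W$ per step. For small $c_0$, Lemma 5.1 shows that $\mathcal T$ has probability at least $0.97$ for the true shield.

Suppose that $\mathcal T$ holds and the shield is regular. Then $\|Bx^*\|\ge Q^{-3}/100$, so every admissible pair $(x,u)$ satisfies
$$\|B\|\,\|ZBx+u\|\ge\|B^T(ZBx^*+u^*)\|\ge10^{-4}Q^{-3}\sigma_Q(B).$$
Regularity gives $\|B\|/\sigma_Q(B)\le81Q^{4.5}$, and (5.1) follows. ∎

The next lemma is our main tool. It compares the true experiment with one in which $L$ is absent.

**Lemma 5.3 (Masking).** *Consider a deterministic probing algorithm with at most $c_0Q$ steps, for large $Q$. Suppose that on every transcript, $x^TLx\le\epsilon^2$ for all unit $x\in\mathcal X$. Then every set $\mathcal E$ of transcripts satisfies*
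$$\Pr\nolimits_L[\mathcal E]\le\tfrac1{10}+e^{\Delta}\Pr\nolimits_0[\mathcal E],\qquad\Delta=Q^{O(1)}\big(\epsilon\sqrt{\operatorname{tr}L}+\epsilon^2\|L\|\big).$$
*The exponent of $Q$ is an absolute constant.*

*Proof.* We may assume $\epsilon^2\le\|L\|$. Call a pair $(o,\omega)$ of a transcript and a shield *good* if $\omega$ is regular, (5.1) holds, and $\|\Gamma L^{1/2}\|_F^2\le100Q\operatorname{tr}L$. By Lemma 5.2 and Markov's inequality, the pair is good with $\Pr_L$-probability at least $0.9$.

Fix a transcript $o$, which fixes all $x_t,u_t,\Phi_t$. Let $X$ be an orthonormal basis of $\mathcal X$. For a shield $\omega$, put
$$E=X^TLX,\qquad Y=BX,\qquad V=\operatorname{Proj}_{\mathcal U^\perp}ZY.$$
The space $\mathcal U$ depends on $\omega$ only through $Y$. For a good pair, (5.1) gives $\|V^+\|\le Q^8$, and hence $\|Y^+\|\le\|Z\|Q^8$. Set $H=I+(Y^+)^TEV^+$, and define $\omega'$ by $W'=W$ and
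$$Z'=Z+(Y^+)^TEY^+,\qquad\Lambda'=H^{-T}\Lambda,\qquad\Gamma'=\Gamma+(\Lambda W)^{-1}(V^+)^TX^TL.$$
If $\mathcal X=\{0\}$, take $\omega'=\omega$. The matrix $V^+$ vanishes on $\mathcal U$, which contains the columns of $(Y^+)^T$. Therefore $(H-I)^2=0$, $\det H=1$, and $H$ fixes $\mathcal U$ pointwise.

*The answers are preserved.* We have $V^+ZY=I$, and so
$$B'=H^{-T}\big(B+(V^+)^TX^TL\big),\qquad H^TY=Y+(V^+)^TE,\qquad Z'Y=HZY.$$
The first two identities give $B'X=Y$. For $u\in\mathcal U$ we get $B'^Tu=(B^T+LXV^+)u=B^Tu$. Finally,
$$B'^TZ'B'X=(B^T+LXV^+)ZY=(B^TZB+L)X.$$
Thus $\omega'$ without the signal gives the same exact answers as $\omega$ with it. The conditional density of a transcript is a product of Gaussian densities that depends on the shield only through the exact answers. Hence $p_L(o\mid\omega)=p_0(o\mid\omega')$.

*Volume is preserved.* Fix $W$, and complete $X$ to an orthogonal matrix $[X,X_\perp]$. Use the coordinates $(Y,Z,\Lambda,\Gamma X_\perp)$. The change from $\Gamma X$ to $Y$ has Jacobian $|\det(\Lambda W)|^{\dim\mathcal X}$, which is the same at $\omega$ and $\omega'$. In these coordinates the map:

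- fixes $Y$;
- translates $Z$ by a function of $Y$;
- multiplies $\Lambda$ by a matrix of determinant one that depends on $(Y,Z)$;
- translates $\Gamma X_\perp$ by a function of $(Y,Z,\Lambda)$.

Such a triangular map is injective, and it preserves Lebesgue measure by Fubini's theorem.

*The density changes little.* Given $W$, the density of the shield is proportional to $\exp(-\frac14\|Z\|_F^2-\frac12\|\Lambda\|_F^2-\frac12\|\Gamma\|_F^2)$. Since $\|E\|\le\epsilon^2$, both $\|Z'-Z\|_F$ and $\|\Lambda'-\Lambda\|_F$ are at most $Q^{O(1)}\epsilon^2$. The first two terms therefore change by at most $Q^{O(1)}(\epsilon^2+\epsilon^4)$.

Next, $\Gamma'-\Gamma=DL^{1/2}$ with $D=(\Lambda W)^{-1}(V^+)^TX^TL^{1/2}$, and $\|D\|_F\le Q^{O(1)}\epsilon$. Thus
$$\|\Gamma'\|_F^2-\|\Gamma\|_F^2\le2\|D\|_F\|\Gamma L^{1/2}\|_F+\|D\|_F^2\|L\|.$$
As $\epsilon^2\le\|L\|\le\operatorname{tr}L$, the density at $\omega$ is at most $e^\Delta$ times the density at $\omega'$.

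Changing variables now gives, for every $o$,
$$\mathbb E_\omega\big[\mathbf 1\{(o,\omega)\text{ good}\}\,p_L(o\mid\omega)\big]\le e^\Delta\,\mathbb E_\omega\big[p_0(o\mid\omega)\big].$$
Integrating over $o\in\mathcal E$ proves the lemma. ∎

### 5.2 From the Data Matrix to Its Covariance

Both hard instances have the form $A=O\Psi$. The random matrix $\Psi$ has $n$ linearly independent columns and at most $2n$ rows. The matrix $O$ has $d\ge1000n$ rows and independent $N(0,1/d)$ entries. By (F1), the singular values of $O$ lie in $[0.9,1.1]$ with probability $1-o(1)$. Given $\Psi$, the rows of $A$ are independent draws from $N(0,\Sigma/d)$, where $\Sigma=\Psi^T\Psi$.

**Lemma 5.4 (Covariance Simulation).** *For every algorithm that makes $q<n$ products with $A$, there are $\varepsilon>0$ and a simulator with the following properties. The simulator sees only $q$ independent samples from $N(0,\Sigma)$ and $q$ adaptive products $\Sigma x$, each perturbed by fresh $N(0,\varepsilon^2I)$ noise. The joint law of its output and $\Psi$ is within TV distance $1/100$ of that of the algorithm.*

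*Proof.* First suppose there is no noise. Let $X$ and $Y$ hold the right and left queries so far, each taken orthonormal. Put $J=X(X^T\Sigma X)^{-1}X^T\Sigma$. By Gaussian conditioning, given $\Psi$ and the history, $A$ is distributed as
$$YY^TA+(I-YY^T)\big(AJ+A'(I-J)\big),$$
where $A'$ is a fresh copy of $A$. The matrices $Y^TA$, $AJ$ and $J$ are determined by the history and $\Sigma X$. A new left query $y$ needs only $A'^Ty$, which is a rescaled sample. A new right query $x$ needs only $A'x'$ with $x'=(I-J)x$. This vector has law $N(0,(x'^T\Sigma x'/d)I)$, so it can be generated once $\Sigma x$ is known. The simulation is therefore exact.

To handle noise, let $\Sigma_\varepsilon=\Sigma+\varepsilon Z_0$ for an independent GOE matrix $Z_0$. For a unit vector $x\perp X$, symmetry determines $X^T\Sigma_\varepsilon x$ from earlier answers. The vector $(I-XX^T)Z_0x$ is independent of those answers, and is distributed as $(I-XX^T)\zeta+\zeta'x$ for standard Gaussians $\zeta\in\mathbb R^n$ and $\zeta'\in\mathbb R$. So noisy products with $\Sigma$ simulate exact products with $\Sigma_\varepsilon$.

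Run the exact simulation on these products and the noisy samples, acting arbitrarily whenever it is undefined. For fixed $\Sigma\succ0$ and $Z_0$, both $N(0,\Sigma_\varepsilon)$ and $N(0,\Sigma+\varepsilon^2I)$ tend to $N(0,\Sigma)$ in TV distance as $\varepsilon\to0$. Dominated convergence gives a suitable $\varepsilon$. ∎

In both constructions below, we replace $Z$ by $0$ in $\Psi$ when the shield is not regular. This changes all probabilities by $o(1)$.

### 5.3 Heavy Tails

**Theorem 1.3 (Restated).** *Under (1)–(3) with $\alpha=1/3$ and $n,d\le k^{O(1)}$, locating the simplex requires $\Omega(k)$ products.*

*Proof.* Let $k=2Q+2$. For odd $k$, append one orthogonal unit vertex with its own columns, which only adds a deterministic block to $\Sigma$. Set
$$\eta=k^{-10},\quad m=4k^{21},\quad b=\frac\eta Q,\quad a=1-\eta,\quad\beta=\frac b{108Q^2},\quad\theta=\frac1{mk^2}.$$
Let $N=k^{C}$, where the constant $C$ is chosen last. Put $n=N+2Qm$, $d=1000n$, $\delta=m/n$ and $\sigma=\eta\sqrt\delta$.

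*The instance.* Draw a shield, and draw $s\in\{0,1\}^N$ with independent entries of mean $p=2m/N$. Then $m\le\|s\|^2\le3m$ with probability $1-o(1)$. Let $T\in\mathbb R^{Q\times2Qm}$ consist of $m$ copies of each vector $\pm e_i$, and let $|T|$ be its entrywise absolute value. Put
$$F=(I+\theta Z)^{1/2},\qquad F'=\big((1+\tfrac1m)I-F^{-2}\big)^{1/2}.$$
For a regular shield $\|F^{-2}-I\|\le1/m$, so these matrices are well defined, $\|F^{-1}-I\|\le1/m$ and $\|F'\|^2\le2/m$. Define
$$\Psi=\begin{pmatrix}\beta FB&F^{-1}T\\ b\mathbf 1\mathbf 1^T&|T|\\ a\mathbf 1^T&0\\ as^T&0\\ 0&F'T\\ \sqrt k\,I&0\\0&\sqrt k\,I\end{pmatrix},\qquad
\Psi_*=\begin{pmatrix}\beta FB&T\\ b\mathbf 1\mathbf 1^T&|T|\\ a\mathbf 1^T&0\\ as^T&0\\0&0\\0&0\\0&0\end{pmatrix}.$$
The data matrix is $A=O\Psi$ and the latent matrix is $P=O\Psi_*$. The vertices are the images under $O$ of the following vectors, written in the first four row blocks:
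$$(\pm e_i,e_i,0,0)\ \ (i\le Q),\qquad(0,0,1,0),\qquad(0,0,1,1).$$

*The assumptions hold with probability $1-o(1)$.* Regularity gives $\beta|(FB)_{ij}|\le b$. So column $j\le N$ of $\Psi_*$ is a convex combination of the listed vectors. It has weight $(b\pm\beta(FB)_{ij})/2$ on $(\pm e_i,e_i,0,0)$ and weight $a$ on $(0,0,1,s_j)$. Its image under $O$ is within $2.2\eta$ of the latter vertex. The remaining columns supply $m$ copies of each other vertex, which proves (2).

The listed vectors have norms in $[1,\sqrt2]$, and each is at distance at least $1/\sqrt2$ from the span of the others. This gives (1) with $\alpha=1/3$, and (3) for large $k$. Since $\|T\|=\sqrt{2m}$,
$$\|A-P\|\le1.1(3+\sqrt k)\le2\sqrt k=\sigma\sqrt n.$$

Suppose $A_R$ approximates the last vertex as in Definition 1.2. The fourth row block then shows that at least half of $R$ lies in the support of $s$. It remains to prove that an algorithm with $q\le c_0Q/2$ products rarely outputs such a set.

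*Reduction to probing.* With $L=a^2ss^T/(\beta^2\theta)$, we have
$$\Sigma=\Sigma_0+\begin{pmatrix}\beta^2B^TB+\beta^2\theta(B^TZB+L)&\beta B^TT\\ \beta T^TB&0\end{pmatrix},$$
where $\Sigma_0$ is deterministic by the choice of $F'$. A noisy product of $\Sigma$ with $(x,x')$ is therefore one probing step, with $x_t=x$ and $u_t=Tx'$.

A sample from $N(0,\Sigma)$ is a sum of three independent terms:

- a Gaussian vector with deterministic covariance;
- a *hint* $(a\gamma_ts+\sqrt k\,\xi_t,\ 0)$, with $\gamma_t\sim N(0,1)$ and $\xi_t\sim N(0,I_N)$;
- a vector $(\beta B^Tu,\ T^Tu')$, where $(u,u')$ has covariance $K_Z=\begin{pmatrix}I+\theta Z&I\\ I&(1+1/m)I\end{pmatrix}$.

We have $\|K_0^{-1}\|\le3m$. By (F2), replacing $K_Z$ by $K_0$ in all samples costs $O(\sqrt q\,m\theta Q)=o(1)$ in TV distance. After this replacement, each noisy sample is also one probing step. So the simulator of Lemma 5.4 becomes a probing algorithm with $2q$ steps, and $s$ enters the experiment only through $L$ and the hints.

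*The experiment without $L$.* Apply Gram–Schmidt to the vectors $x_t$ in order. Add to the resulting list the first $N$ coordinates of $\mathbf 1_R/\sqrt{|R|}$, for each output set $R$. The list has at most $2k$ vectors, each of norm at most one. Let $\mathcal E$ be the event that some listed vector $v$ has $|\langle s,v\rangle|>N^{-1/4}$. Success implies $\mathcal E$.

Let $\pi_j$ be the conditional probability that $s_j=1$ given the hints and $\gamma=(\gamma_t)_{t\le q}$. Then $\pi_j\le2p\ell_j$, where $\ell_j$ is the likelihood ratio for a Gaussian mean shift of squared length $a^2\|\gamma\|^2/k$. Since $q\le k/4$,
$$\mathbb E\pi_j^2=\mathbb E[s_j\pi_j]\le2p^2\,\mathbb Ee^{\|\gamma\|^2/k}=2p^2(1-2/k)^{-q/2}\le4p^2.$$
Under $\Pr_0$, each listed vector $v$ is conditionally independent of $s$ given the hints and $\gamma$. Hence
$$\mathbb E|\langle s,v\rangle|\le\mathbb E\sum_j\pi_j|v_j|\le2p\sqrt N=\frac{4m}{\sqrt N}.$$
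Markov's inequality and a union bound give $\Pr_0[\mathcal E]\le8kmN^{-1/4}$.

*Restoring $L$.* Fix $s$ with $\|s\|^2\le3m$, the hints, and all coins. Modify the algorithm so that it switches to zero queries just before a Gram–Schmidt vector would cause $\mathcal E$, and count this switch as an occurrence of $\mathcal E$. The probability of $\mathcal E$ is unchanged in both experiments.

Every transcript now satisfies the hypothesis of Lemma 5.3 with $\epsilon^2=qN^{-1/2}/(\beta^2\theta)$. Also $\|L\|=\operatorname{tr}L\le3m/(\beta^2\theta)$. So $\Delta\le k^{O(1)}N^{-1/4}$, where the exponent of $k$ does not depend on $C$. Choose $C$ so that $\Delta\le1$ and $kmN^{-1/4}=o(1)$. Averaging over the fixed variables gives $\Pr_L[\mathcal E]\le0.1+o(1)$. The original algorithm therefore succeeds with probability at most $0.11+o(1)$. ∎

### 5.4 Light Tails

We first show that a sparse random combination of Gaussian vectors looks like a fresh one.

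**Lemma 5.5 (Decoys).** *Let $g_{j,i}$, for $j\le J$ and $i\le S$, and $g'$ be independent $N(0,I_r)$ vectors. Let $i_1,\dots,i_J$ be independent and uniform in $[S]$. Suppose $\rho\in(0,1)$ and $(1-\rho)^{-r}\le\sqrt S$, and put*
$$y=\sum_{j=1}^J\sqrt\rho\,(1-\rho)^{(j-1)/2}g_{j,i_j}+(1-\rho)^{J/2}g'.$$
*Then $((g_{j,i}),y)$ is within TV distance $JS^{-1/4}$ of a family of independent standard Gaussian vectors.*

*Proof.* For $J=1$, the likelihood ratio against the independent family is $\frac1S\sum_i\ell(g_{1,i},y)$. Here $\ell$ is the likelihood ratio of a Gaussian pair with correlation $\sqrt\rho$ in each coordinate. Under independence and given $y$, the summands are independent with mean one, and $\mathbb E\ell^2=(1-\rho)^{-r}$. So the $\chi^2$-divergence is at most $S^{-1/2}$, and the TV distance is at most $S^{-1/4}$.

In general $y=y_1$, where $y_{J+1}=g'$ and $y_j=\sqrt\rho\,g_{j,i_j}+\sqrt{1-\rho}\,y_{j+1}$. Apply the case $J=1$ for $j=J,\dots,1$ and use the triangle inequality. ∎

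**Theorem 1.5 (Restated).** *Under (1)–(4), for $\alpha\le1/100$, $k\ge\alpha^{-C}$ and $k\le\phi\le k^{48}$, locating the simplex requires $\Omega(\alpha^{-2}\log k)$ products.*

*Proof.* Set
$$\rho=16\alpha^2,\quad S=\lceil k^{1/8}\rceil,\quad J=\Big\lceil\frac{100\ln k}\rho\Big\rceil,\quad Q=\Big\lfloor\frac{\ln k}{64\rho}\Big\rfloor,\quad h=\Big\lfloor\frac k{JS+1}\Big\rfloor.$$
Let $n=N=k+h$, $\delta=1/n$ and $\eta=\sigma\sqrt n=k^{-49}$. For large $C$, the number $k$ is large, $J\le k^{1/100}$, $h\ge k^{3/4}$ and $9Q\le N\le e^{Q/4}$. Put $a_j=\sqrt\rho(1-\rho)^{(j-1)/2}$ and $\lambda=1/\sum_{j\le J}a_j$. Summing the geometric series gives $2\alpha\le\lambda\le1$.

*The instance.* Let $T\in\mathbb R^{N\times N}$ be block diagonal, with $h$ independent gadgets followed by an identity block. A gadget has coordinate vectors $e_{j,i}$, for $j\le J$ and $i\le S$, and two more, $e$ and $e'$. Its columns are the vectors $e_{j,i}$, followed in uniformly random order by
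$$\lambda e\qquad\text{and the decoy}\qquad\lambda\sum_ja_je_{j,i_j}+\lambda(1-\rho)^{J/2}e',$$
where the indices $i_j$ are independent and uniform. Draw a shield and put
$$\beta=\frac1{108Q^2},\qquad\theta=Q^{-2},\qquad\Omega=\begin{pmatrix}I\\ \beta(I+\theta Z)^{1/2}B\end{pmatrix},\qquad A=O\,\Omega T.$$
The vertices are the $k$ columns of $A$ that are not decoys. The latent matrix $P$ is obtained by deleting the $e'$ terms, which turns each decoy into a convex combination of vertices.

*The assumptions hold with probability $1-o(1)$.* The matrix $O\Omega$ has least singular value at least $0.9$ and columns of norm at most $1.6$. The non-decoy columns of $T$ are orthogonal, with norms in $[2\alpha,1]$. This gives (1) and $\sigma_k(A)\ge\alpha$. Since $(1-\rho)^{J/2}\le k^{-50}$, we have $\|A-P\|\le k^{-49}$. Assumptions (2) and (3) are immediate. Assumption (4) holds because $\sigma_{k+1}(A)\le k^{-49}$ and $A-A_k$ has rank at most $k$.

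A set that approximates a vertex as in Definition 1.2 must give that vertex barycentric weight more than $1/2$. For a vertex $O\Omega\lambda e$, only its own column has positive weight, so the set is that singleton. A decoy singleton has all weights at most $\lambda\sqrt\rho<1/2$, so it approximates no vertex. A successful algorithm therefore determines the order of the last two columns in all $h$ gadgets.

*Reduction to probing.* Suppose the algorithm makes $q\le c_0Q/2$ products. With $L=I/(\beta^2\theta)$,
$$\Sigma=\beta^2\,T^T\big(B^TB+\theta(B^TZB+L)\big)T.$$
For fixed $T$, a noisy product $\Sigma x$ is one probing step with $x_t=Tx$. A sample has the form $T^T(\xi_t+\beta B^Tu_t)$, with $\xi_t\sim N(0,I)$ and $u_t\sim N(0,I+\theta Z)$. By (F2), drawing $u_t$ from $N(0,I)$ instead costs $o(1)$ in total. Each noisy sample is then one probing step as well.

Fix $T$, the sample variables $\xi_t,u_t$ and the coins. Apply Lemma 5.3 with $\epsilon^2=\|L\|=Q^{O(1)}$, and then average. For large $C$ we have $\Delta\le Q^{O(1)}\sqrt N\le k^{0.6}$. Let $\mathcal E$ be the event that all $h$ orders are found. Then
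$$\Pr\nolimits_L[\mathcal E]\le0.1+\exp(k^{0.6})\Pr\nolimits_0[\mathcal E].$$

*The experiment without $L$.* Under $\Pr_0$, the observations depend on $T$ only through $\Gamma T$ and the vectors $T^T\xi_t$. Together these form a Gaussian sketch of $T$ with $r=Q+q\le2Q$ rows, and
$$(1-\rho)^{-r}\le e^{4\rho Q}\le k^{1/16}\le\sqrt S.$$
By Lemma 5.5, for either order, the sketch of a gadget is within TV distance $JS^{-1/4}=o(1)$ of one fixed law. So each order can be guessed with probability at most $2/3$. The gadgets and their sketches are independent, which gives $\Pr_0[\mathcal E]\le(2/3)^h$.

Since $h\ge k^{3/4}$, the algorithm succeeds with probability at most $0.11+o(1)$. Hence more than $c_0Q/2=\Omega(\alpha^{-2}\log k)$ products are necessary. ∎

## 6 Connection to Random Projections

We finish by analyzing Algorithm 1, which shows that Theorem 1.5 is tight for $\phi\le k^{18}$.

*Proof of Theorem 1.4.* Scale so that $\max_\ell\|M_\ell\|=1$, and put $E=A-P$. Since $P$ has rank at most $k$, we have $\|A-A_k\|\le\sigma\sqrt n$. So $A_k-P$ has rank at most $2k$ and norm at most $2\sigma\sqrt n$. The tail condition then gives
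$$\|E\|_F\le(\sqrt\phi+2\sqrt{2k})\,\sigma\sqrt n\le3\sqrt{\phi+k}\,\sigma\sqrt n.$$
By (F3) and Markov's inequality, with probability $0.95$ every set $R$ of size $\lceil\delta n\rceil$ satisfies
$$\|\Pi E_R\|\le\frac{\|\Pi E\|}{\sqrt{|R|}}\le\gamma:=20\eta\big(1+3\sqrt{(\phi+k)/r}\big).$$

Fix sets $\mathcal S_\ell$ of size $\lceil\delta n\rceil$ that witness (2). They are disjoint because $8\eta<\alpha$. By (1), there are vectors $v_\ell$ with $\|v_\ell\|\le1/\alpha$ and $\langle v_\ell,M_i\rangle=\mathbf 1\{i=\ell\}$. The Johnson–Lindenstrauss lemma shows that with probability $0.95$, for all $\ell$ and $i$,
$$|\langle\Pi v_\ell,\Pi M_i\rangle-\mathbf 1\{i=\ell\}|\le\tfrac14,\qquad\|\Pi v_\ell\|\le\tfrac2\alpha,\qquad\|\Pi(P_{\mathcal S_\ell}-M_\ell)\|\le8\eta.$$

It follows that $\|\Pi(A_{\mathcal S_\ell}-M_\ell)\|\le2\gamma$. The sets $\mathcal S_\ell$ therefore have objective value at most $3\gamma$, and so do the output sets. Thus each $\Pi M_\ell$ is within $6\gamma$ of $\operatorname{conv}\{\Pi P_{R_i}\}$, and some $i$ satisfies
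$$\langle\Pi v_\ell,\Pi M_\ell-\Pi P_{R_i}\rangle\le12\gamma/\alpha.$$
Let $w$ be the weight of $M_\ell$ in $P_{R_i}$. The left side is at least $(1-w)/2$, so $1-w\le24\gamma/\alpha$.

Assumption (3) and $\phi\le k^{18}$ give $\gamma/\alpha=O(\alpha/c)$. For large $c$ we get $w>1/2$, so distinct vertices are matched to distinct sets. Finally,
$$\|A_{R_i}-M_\ell\|\le\eta+2(1-w)\le49\gamma/\alpha.$$
This is $O(\eta/\alpha+\eta\sqrt{\phi+k})$, and it is at most $\alpha/4$. ∎

## References

- [AV99] R. Arriaga and S. Vempala. An algorithmic theory of learning: robust concepts and random projection. FOCS, 1999.
- [BBKWZ21] A. Bakshi, C. Bhattacharyya, R. Kannan, D. Woodruff and S. Zhou. Learning a latent simplex in input-sparsity time. arXiv:2105.08005.
- [BHSW20] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
- [BK20] C. Bhattacharyya and R. Kannan. Finding a latent $k$-simplex in $O^*(k\cdot\mathrm{nnz}(\text{data}))$ time via subset smoothing. SODA, 2020.
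- [BKK23] C. Bhattacharyya, R. Kannan and A. Kumar. Random separating hyperplane theorem and learning polytopes. arXiv:2307.11371.
- [BN23] A. Bakshi and S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. arXiv:2304.03191.
- [DRIS13] W. Ding, M. Rohban, P. Ishwar and V. Saligrama. Topic discovery through data dependent and random projections. ICML, 2013.
- [DS01] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.
- [Ede88] A. Edelman. Eigenvalues and condition numbers of random matrices. SIAM J. Matrix Anal. Appl., 1988.
- [HMT11] N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. SIAM Review, 2011.
- [KW23] P. Kacham and D. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281.
- [SER18] M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
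- [SWYZ19] X. Sun, D. Woodruff, G. Yang and J. Zhang. Querying a matrix through matrix-vector products. ICALP, 2019.
- [VST14] R. Venkataramanan, T. Sarkar and S. Tatikonda. Lossy compression via sparse linear regression: computationally efficient encoding and decoding. IEEE Trans. Inf. Theory, 2014.
- [Wyn75] A. Wyner. The common information of two dependent random variables. IEEE Trans. Inf. Theory, 1975.
- [ZWZ+26] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840.
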